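\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Order of a Nonlinear High-Pass Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuang and Lin proved that two dissipation inequalities in the derivative of the input force the output of a nonlinear system to zero, provided that the input has finite cost. We sharpen their theorem, extend it to derivatives of every order, and prove converses. For arbitrary systems, only the convex envelopes of the costs need be integrable. When the penalty on the output derivative is \(o(s)\) near zero, no further smooth input can be admitted. For systems that forget their past exponentially, the second inequality is unnecessary: finite \(L^p\) gain from the \(k\)th derivative, for one \(p\in(1,\infty)\), is equivalent to rejection of every input whose \(k\)th derivative tends to zero in local mean. We then decide whether orders add in series. For resistor-capacitor stages with strongly increasing \(C^2\) resistors, a cascade of \(k\) stages has order \(k\) in \(L^p\), \(1<p<\infty\), exactly when all but the last two are linear. In \(L^1\), one more stage may be nonlinear, exactly when its differential resistance has bounded variation. For contracting filters with bounded derivatives, orders do add on bounded inputs, and we find the optimal growth of the gain with amplitude.
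\end{abstract}

\section{Introduction}
The \emph{order} of a linear high-pass filter counts its zeros at the origin. A filter of order \(k\) rejects every input whose \(k\)th derivative dies out, and \(k\) first-order filters in series make a filter of order \(k\).

Kuang and Lin \cite{KL} gave a nonlinear counterpart for \(k=1\). They call a system ANHP(1) if it is dissipative for two supply rates, \(\beta(|\dot u|)-\alpha(|y|)\) and \(\beta_1(|\dot u|)-\alpha_1(|\dot y|)\), where \(\alpha_1\) dominates a multiple of \(s^p\) for some \(p\ge1\). Their main theorem \cite[Thm.~1]{KL} states that \(y\to0\) if both \(\beta(|\dot u|)\) and \(\beta_1(|\dot u|)\) are integrable. Their composition theorem \cite[Thm.~2]{KL} shows that, for matched supply rates, a series connection still has order one. They leave open when it has higher order. We take up two problems.
\begin{itemize}
\item \textbf{linear} Which inputs does a high-pass filter reject? (Read off from its zeros.)

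\textbf{nonlinear} Which inputs does a dissipation inequality force a system to reject, and does rejection imply such an inequality? (See \S\ref{sec:rejection}.)

\item \textbf{linear} What is the order of \(k\) buffered resistor-capacitor stages? (It is \(k\).)

\textbf{nonlinear} What is the order of \(k\) buffered diode-capacitor stages? (See \S\ref{sec:cascade}.)
\end{itemize}

\subsection{Related work}
\subsubsection{Systems theory}
The theorem of \cite{KL} rests on dissipativity \cite{Willems} and an integral form of Barbalat's lemma \cite{Teel,FW}. Further sufficient conditions for output convergence appear in \cite{KC,CKW}. Stability with respect to derivatives of the input was studied by Angeli, Sontag and Wang \cite{ASW}. Gains from a higher derivative are known for specially designed systems, such as homogeneous differentiators \cite{Hom}.

Our forgetting hypothesis is a variant of contraction \cite{LS} and fading memory \cite{BC,BCSF}. We construct steady-state responses as in the theory of convergent systems \cite{PWN}. At order one, the fact that such systems track slowly moving equilibria is classical \cite[Ch.~9]{Khalil}. We also use two standard devices: chattering controls \cite{Warga}, and comparison with Taylor polynomials as in the Bramble--Hilbert lemma \cite{BH}.

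The results on cascades are guided by the theory of \emph{static} maps \(v\mapsto\psi\circ v\) on Sobolev spaces. There, high-order estimates can force \(\psi\) to be linear \cite{Dahlberg}, second derivatives in \(L^1\) are exceptional \cite{ST}, and lower derivatives with suitable exponents restore the estimates \cite{AF,Bourdaud}. We prove counterparts for dynamical systems.

\subsubsection{Robust control}
Integral action rejects constant disturbances in nonlinear loops under suitable stability assumptions \cite[Ch.~12]{Khalil}. For time-varying disturbances, a linear copy of the disturbance model is known not to suffice in general \cite{NW,BAM}. We obtain a related obstruction for disturbances with a \(p\)-integrable second derivative.

\subsection{Contributions}
\subsubsection{Systems theory}
Theorem~\ref{thm:general} contains \cite[Thm.~1]{KL}, holds at every order, and replaces \(\beta,\beta_1\) by their convex envelopes. It also shows that the resulting class of smooth inputs is the largest possible when \(\alpha_1(s)=o(s)\) at zero. In that case, any further improvement needs an assumption on the system.

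Theorem~\ref{thm:forget} assumes exponential forgetting. It removes the second dissipation inequality and the integrability of the input cost, gives a pointwise output bound, and makes the criterion necessary as well as sufficient. At orders \(k\ge2\) it requires \(\inf_{s>0}\beta(s)/s=0\), as holds for \(\beta(s)=s^p\), \(p>1\).

Theorem~\ref{thm:cascade} answers the composition question of \cite{KL} in every \(L^p\), \(1\le p<\infty\), for resistor-capacitor stages with strongly increasing \(C^2\) resistors. Theorem~\ref{thm:bounded} treats smooth contracting filters of any dimension with bounded derivatives. On inputs bounded by \(R\ge1\), a cascade of \(k\) of them has order \(k\) with gain \(O(R^{k-1})\), and the exponent is optimal.

\subsubsection{Robust control}
In \S\ref{sec:control} we study exponentially forgetting loops around an integrator. Nonlinear gains on the error are compatible with rejection of any order. A strongly increasing nonlinear actuator prevents every finite-dimensional linear controller from reaching order two in \(L^p\), \(1<p<\infty\).

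\section{Preliminaries}
We consider systems
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y=g(x,u),
\end{equation}
with finite-dimensional state and scalar input and output. The maps \(f,g\) are \(C^1\), and solutions exist for all \(t\ge0\). At order \(k\ge1\), an input is a function \(u\in C^{k-1}\) with \(u^{(k-1)}\) locally absolutely continuous. The \emph{initial data} are \(x(0),u(0),\dots,u^{(k-1)}(0)\). The letter \(c\) denotes a finite constant that may depend on the initial data, but not otherwise on the input or on the horizon \(T\).

We write \(\|\cdot\|_{p,T}\) for the norm of \(L^p(0,T)\). We fix a smooth \(\chi:\R\to[0,1]\) with \(\chi=0\) on \((-\infty,0]\) and \(\chi=1\) on \([1,\infty)\). We also fix a smooth \(1\)-periodic \(\theta\) with \(|\theta|\le1\) and \(\theta(\tau)=\tau\) on \([-1/4,1/4]\).

If \(\dot\eta=h-a(t)\eta\) with \(a(t)\ge m>0\), then almost everywhere
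\begin{equation}\label{eq:lag}
\tfrac{\mathrm d}{\mathrm dt}|\eta|\le|h|-a|\eta|.
\end{equation}
Integration and Young's convolution inequality give
\begin{equation}\label{eq:lagnorm}
\|a\eta\|_{1,T}\le\|h\|_{1,T}+|\eta(0)|,\qquad
\|\eta\|_{p,T}\le\frac{\|h\|_{p,T}}{m}+\frac{|\eta(0)|}{(mp)^{1/p}}.
\end{equation}
If the equation holds on all of \(\R\) and \(\eta\) grows at most polynomially, integration from \(-\infty\) gives
\begin{equation}\label{eq:lagsup}
\sup|\eta|\le m^{-1}\sup|h|.
\end{equation}

\section{Dissipation inequalities of order \(k\)}
A \emph{gauge} is a continuous nondecreasing map \([0,\infty)\to[0,\infty)\) that vanishes exactly at zero.

\begin{definition}
The system \eqref{eq:sys} is \emph{NHP(\(k\))} with gauges \(\alpha,\beta\) if, along every trajectory and for all \(T\),
\begin{equation}\label{eq:nhp}
\int_0^T\alpha(|y|)\dif t\le\int_0^T\beta(|u^{(k)}|)\dif t+c.
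\end{equation}
It is \emph{ANHP(\(k\))} if also
\begin{equation}\label{eq:anhp}
\int_0^T\alpha_1(|\dot y|)\dif t\le\int_0^T\beta_1(|u^{(k)}|)\dif t+c,
\end{equation}
where \(\alpha_1,\beta_1\) are gauges and \(\alpha_1(s)\ge\Phi(s):=\kappa\max(s-s_0,0)\) for some \(\kappa>0\), \(s_0\ge0\). It has \emph{order \(k\) in \(L^p\)}, with gain \(\gamma\), if \(\|y\|_{p,T}\le\gamma\|u^{(k)}\|_{p,T}+c\).
\end{definition}

The storage inequalities of \cite{KL} integrate to \eqref{eq:nhp} and \eqref{eq:anhp} with \(k=1\), since \(s^p\ge s-1\). Order \(k\) in \(L^p\) is the same as NHP(\(k\)) with both gauges proportional to \(s^p\).

The convex envelope of a gauge is
\[
\check\beta(s)=\inf\{\vartheta\beta(a)+(1-\vartheta)\beta(b):\ a,b\ge0,\ \vartheta\in[0,1],\ \vartheta a+(1-\vartheta)b=s\}.
\]
It is convex and nondecreasing, and \(0\le\check\beta\le\beta\).

\begin{lemma}\label{lem:convex}
Inequality \eqref{eq:nhp} implies the same inequality with \(\check\beta\) in place of \(\beta\). Inequality \eqref{eq:anhp} implies the same inequality with \((\Phi,\check\beta_1)\) in place of \((\alpha_1,\beta_1)\).
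\end{lemma}
\begin{proof}
Cut \([0,T]\) into \(n\) equal cells. On each cell let \(\bar w\) be the mean of \(u^{(k)}\), and choose \(a,b,\vartheta\) attaining \(\check\beta(|\bar w|)\) to within \(1/n\). Define \(u_n\), with the same initial data as \(u\), by setting \(u_n^{(k)}=a\sgn\bar w\) on the first fraction \(\vartheta\) of the cell and \(b\sgn\bar w\) on the rest. By Jensen's inequality,
\[
\int_0^T\beta(|u_n^{(k)}|)\dif t\le\int_0^T\check\beta(|u^{(k)}|)\dif t+T/n.
\]
The function \(u_n^{(k-1)}\) is monotone on each cell and agrees with \(u^{(k-1)}\) at its endpoints. Hence \(u_n\to u\) uniformly, and \(y_n\to y\) uniformly by continuous dependence. Passing to the limit in \eqref{eq:nhp} proves the first claim.

For the second, do the same with \(\beta_1\). For \(0<h<T\), Jensen's inequality gives
\[
\int_0^{T-h}\Phi\Big(\frac{|y_n(t+h)-y_n(t)|}{h}\Big)\dif t
\le\int_0^T\Phi(|\dot y_n|)\dif t
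\le\int_0^T\check\beta_1(|u^{(k)}|)\dif t+T/n+c.
\]
Let \(n\to\infty\), then let \(h\to0\) and apply Fatou's lemma.
\end{proof}

\section{Rejection by a nonlinear high-pass filter}\label{sec:rejection}
\subsection{Arbitrary systems}
\begin{theorem}\label{thm:general}
Fix \(k\ge1\) and gauges \(\alpha,\beta,\alpha_1,\beta_1\) as above.
\begin{enumerate}
\item[(a)] If a system is ANHP(\(k\)) with these gauges, then \(y(t)\to0\) for every input satisfying
\begin{equation}\label{eq:cost}
\int_0^\infty\big(\check\beta(|u^{(k)}|)+\check\beta_1(|u^{(k)}|)\big)\dif t<\infty.
\end{equation}
\item[(b)] Suppose that \(\alpha_1(s)=o(s)\) as \(s\to0\). If a smooth input \(u_*\) violates \eqref{eq:cost}, then some smooth two-state system is ANHP(\(k\)) with these gauges, with nonnegative \(C^1\) storage functions, and has a response to \(u_*\) that does not tend to zero.
\end{enumerate}
\end{theorem}
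\begin{proof}
(a) By Lemma~\ref{lem:convex}, \(\alpha(|y|)\) and \(\Phi(|\dot y|)\) are integrable. Thus \(|\dot y|\) is at most \(s_0\) plus an integrable function, and \(y\) is uniformly continuous. If \(|y(t_n)|\ge2\epsilon\) along some \(t_n\to\infty\), then \(\alpha(|y|)\ge\alpha(\epsilon)\) on intervals of fixed length around the \(t_n\). This contradicts integrability.

(b) We build a system that stores the supply and releases it in pulses. Put \(w_*=u_*^{(k)}\), and suppose first that \(\int_0^\infty\check\beta(|w_*|)=\infty\).

\emph{Pulses.} Take a smooth \(\sigma_0\ge0\) with maximum \(1\) and compact support in \((0,1)\), and set \(\sigma_n(t)=\sigma_0(t/\ell_n)\). Since \(\alpha_1(s)=o(s)\), we can choose \(\ell_n\) so large that \(\int\alpha_1(|\dot\sigma_n|)\le2^{-n}\). Let \(M_n=\sum_{i=1}^n\int\alpha(\sigma_i)\). Divide \([0,\infty)\) into consecutive intervals \(I_1,J_1,I_2,J_2,\dots\) with
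\[
|J_n|=\ell_n,\qquad |I_n|\ge1,\qquad \int_{I_n}\check\beta(|w_*|)\dif t>M_n+2.
\]
Translate \(\sigma_n\) onto \(J_n\), and let \(\sigma=\sum_{n\ge1}\sigma_n\).

\emph{Charging.} There are smooth \(a,b:\R\to\R\), supported in the interiors of the \(I_n\), such that
\begin{equation}\label{eq:charge}
a(t)w-b(t)\le\beta(|w|)\ \text{ for all }t,w,\qquad
\int_{I_n}(aw_*-b)\dif t\ge M_n+1.
\end{equation}
To obtain them, cut \(I_n\) into short cells. On each cell take a supporting line of the convex function \(\check\beta(|\cdot|)\) at a value of \(w_*\) on that cell. Multiply it by a smooth \([0,1]\)-valued cutoff supported inside the cell. The first inequality holds because \(\beta\ge0\). The integral approaches \(\int_{I_n}\check\beta(|w_*|)\) as the cells shrink and the cutoffs approach one.

\emph{The system.} With state \((\tau,\zeta)\), let
\[
\dot\tau=1,\qquad \dot\zeta=(-1)^ka^{(k)}(\tau)u-b(\tau),\qquad
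y=\sum_{n\ge1}\sigma_n(\tau)\chi(\zeta-M_n).
\]
The quantity \(E=\zeta+\sum_{i=0}^{k-1}(-1)^ia^{(i)}(\tau)u^{(k-1-i)}\) satisfies \(\dot E=a(\tau)u^{(k)}-b(\tau)\). While \(\tau\in J_n\), we have \(E=\zeta\) and \(\dot\zeta=0\). Hence \(|y|\le\sigma(\tau)\) and \(|\dot y|\le|\dot\sigma(\tau)|\), and both vanish unless \(\tau\in J_n\) and \(E>M_n\) for some \(n\).

Let \(X(r)=\int_{-\infty}^r\chi(s+1)\dif s\), and define
\[
V=X\Big(E-\int_{-\infty}^\tau\alpha(\sigma)\Big),\qquad V_1=\int_\tau^\infty\alpha_1(|\dot\sigma|).
\]
Both are nonnegative and \(C^1\). By \eqref{eq:charge} and \(0\le X'\le1\), we have \(\dot V\le\beta(|u^{(k)}|)-X'\alpha(\sigma(\tau))\). Whenever \(y\) or \(\dot y\) is nonzero, the argument of \(X\) is positive, so \(X'=1\). Therefore, along every trajectory,
\[
\dot V\le\beta(|u^{(k)}|)-\alpha(|y|),\qquad \dot V_1\le-\alpha_1(|\dot y|).
\]
The system is thus ANHP(\(k\)). For the input \(u_*\) and \(\tau(0)=\zeta(0)=0\), \eqref{eq:charge} gives \(\zeta\ge M_n+1\) on \(J_n\). So \(y\) reaches \(1\) on every \(J_n\).

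If instead \(\int_0^\infty\check\beta_1(|w_*|)=\infty\), choose \(\ell_n\) so small that \(\int\alpha(\sigma_n)\le2^{-n}\). Repeat the construction with \(\beta_1\) in place of \(\beta\), exchanging \(\alpha(\sigma)\) with \(\alpha_1(|\dot\sigma|)\) and \(V\) with \(V_1\).
\end{proof}

\begin{remark}
For \(k=1\) and \(\beta(s)=\beta_1(s)=\sqrt s+s^2\), part (a) admits \(\dot u=(1+t)^{-2}\), which \cite[Thm.~1]{KL} does not. For convex costs the two input classes agree, and part (b) is the converse of that theorem when \(\alpha_1\) is a multiple of \(s^p\), \(p>1\). Inequality \eqref{eq:anhp} cannot simply be dropped: the system \(\dot\tau=1\), \(y=\sigma(\tau)\), with the narrow pulses above, satisfies \eqref{eq:nhp}.
\end{remark}

\subsection{Systems that forget}
We write \(\Delta\) for the difference between two trajectories.
\begin{definition}
The system \eqref{eq:sys} \emph{forgets exponentially} if \(f(0,0)=0\) and there are \(L,\mu>0\) such that any two trajectories with locally absolutely continuous inputs satisfy
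\begin{equation}\label{eq:forget}
|\Delta x(t)|+|\Delta y(t)|\le Le^{-\mu t}\big(|\Delta x(0)|+|\Delta u(0)|\big)
+L\int_0^te^{-\mu(t-s)}\big(|\Delta u|+|\Delta\dot u|\big)\dif s.
\end{equation}
\end{definition}

Note that
\begin{equation}\label{eq:du}
|\Delta u(t)|\le e^{-\mu t}|\Delta u(0)|+\int_0^te^{-\mu(t-s)}\big(\mu|\Delta u|+|\Delta\dot u|\big)\dif s.
\end{equation}
Hence \eqref{eq:forget} holds whenever \(f,g\) are globally Lipschitz and \(f\) is uniformly contracting in a quadratic norm. We will see that it also holds for diode circuits, which are not globally Lipschitz.

For each polynomial input \(P\), such a system has a unique solution \(x_P\) on \(\R\) of polynomial growth. Indeed, let \(x^n\) be the solution with \(x^n(-n)=0\), and let \(\deg P\le d\). Comparison with the zero solution gives \(|x^n(t)|\le C_P(1+|t|)^d\) for \(t\ge-n\). For \(n'>n\), \eqref{eq:forget} then gives \(|x^{n'}(t)-x^n(t)|\le LC_P(1+n)^de^{-\mu(t+n)}\). So \(x^n\) converges locally uniformly to a solution with the same growth bound. Uniqueness follows by sending the initial time in \eqref{eq:forget} to \(-\infty\). We put \(y_P=g(x_P,P)\).

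\begin{theorem}\label{thm:forget}
Suppose that \eqref{eq:sys} forgets exponentially, and let \(k\ge1\). The following are equivalent.
\begin{enumerate}
\item[(a)] \(y_P\equiv0\) for every polynomial \(P\) of degree less than \(k\).
\item[(b)] Every trajectory satisfies
\[
|y(t)|\le ce^{-\mu t}+\frac{L(1+\mu)}{\mu^k}\int_0^te^{-\mu(t-s)}|u^{(k)}(s)|\dif s.
\]
\item[(c)] The system has order \(k\) in \(L^p\) for every \(p\in[1,\infty)\).
\item[(d)] It is NHP(\(k\)) for some gauges with \(\inf_{s>0}\beta(s)/s=0\).
\item[(e)] \(y(t)\to0\) whenever \(\int_t^{t+1}|u^{(k)}|\dif s\to0\).
\item[(f)] For some \(p\in(1,\infty)\), \(y(t)\to0\) whenever \(u^{(k)}\in L^p\).
\end{enumerate}
For \(k=1\), the condition on \(\beta\) in (d) may be omitted. For \(k\ge2\), NHP(\(k\)) with arbitrary gauges implies (a)--(f) at order \(k-1\).
\end{theorem}
\begin{proof}
The implications (b)\(\Rightarrow\)(c)\(\Rightarrow\)(d) follow from Young's convolution inequality and the choice \(p=2\). The implications (b)\(\Rightarrow\)(e)\(\Rightarrow\)(f) follow by splitting the integral into unit intervals and by H\"older's inequality.

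\emph{(a)\(\Rightarrow\)(b).} Let \(P_t\) be the Taylor polynomial of \(u\) of degree \(k-1\) at time \(t\). Extend \(u\) by \(P_0\) to negative times. Let \((\bar x,\bar y)\) be the trajectory with this input that has \(\bar x=x_{P_0}\) on \((-\infty,0]\). Then
\[
|y(t)-\bar y(t)|\le Le^{-\mu t}|x(0)-x_{P_0}(0)|=ce^{-\mu t}.
\]
Fix \(t\), and compare \(\bar x\) with \(x_{P_t}\) from an initial time tending to \(-\infty\). Both grow polynomially there and \(y_{P_t}=0\), so
\[
|\bar y(t)|\le L\int_{-\infty}^te^{-\mu(t-s)}\big(|u-P_t|+|\dot u-\dot P_t|\big)(s)\dif s.
\]
Taylor's formula gives \(|u-P_t|(s)\le\int_s^t\frac{(r-s)^{k-1}}{(k-1)!}|u^{(k)}(r)|\dif r\). By Fubini's theorem, the first summand contributes at most \(L\mu^{-k}\int_0^te^{-\mu(t-r)}|u^{(k)}(r)|\dif r\). The second contributes the same with \(\mu^{1-k}\) in place of \(\mu^{-k}\). This proves (b).

\emph{A test input.} For the remaining implications, we replay one polynomial infinitely often at finite cost. Let \(\deg P\le d\le k-1\). Take an increasing sequence \(1\le T_n\to\infty\), and put \(t_0=0\), \(t_n=t_{n-1}+3T_n\). On \([t_{n-1},t_n]\) define
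\[
u(t)=(1-\chi_n(t))P(t-t_{n-1})+\chi_n(t)P(t-t_n),\qquad
\chi_n(t)=\chi\Big(\frac{t-t_{n-1}-T_n}{T_n}\Big).
\]
This input is smooth and equals \(P(t-t_n)\) on \([t_n-T_n,t_n+1]\). Its \(k\)th derivative vanishes outside the middle thirds of the intervals \([t_{n-1},t_n]\). By Leibniz's rule there is a \(K\), independent of the sequence, such that
\begin{equation}\label{eq:test}
|u|+|\dot u|\le KT_n^d\ \text{ on }[0,t_n],\qquad
|u^{(k)}|\le KT_n^{d-k}\ \text{ on }[t_{n-1},t_n].
\end{equation}
Start from \(x(0)=0\). Comparison with the zero solution gives \(x(t_n-T_n)=O(T_n^d)\), and \(x_P(-T_n)\) has the same bound. Hence
\begin{equation}\label{eq:replay}
\sup_{0\le t\le1}|y(t_n+t)-y_P(t)|=O(T_n^de^{-\mu T_n})\to0.
\end{equation}

\emph{(f)\(\Rightarrow\)(a).} Take \(T_n=2^n\). Then \(\int|u^{(k)}|^p\le K^p\sum_nT_n^{1-p}<\infty\), so \(y\to0\). By \eqref{eq:replay}, \(y_P=0\) on \([0,1]\). Applying this to the translates of \(P\) gives \(y_P\equiv0\).

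\emph{(d)\(\Rightarrow\)(a).} By \eqref{eq:test},
\begin{equation}\label{eq:testcost}
\int_0^\infty\check\beta(|u^{(k)}|)\dif t\le\sum_nT_n\check\beta(KT_n^{d-k}).
\end{equation}
Convexity gives \(\check\beta(s)\le s\beta(s_1)/s_1\) for \(0\le s\le s_1\). Under (d), therefore, \(\check\beta(s)=o(s)\) as \(s\to0\), and we can choose \(T_n\) so that the series converges. By Lemma~\ref{lem:convex}, \(\alpha(|y|)\) is integrable. Then \eqref{eq:replay} gives \(\int_0^1\alpha(|y_P|)=0\), and we translate as before.

Finally, every gauge has \(\check\beta(s)=O(s)\) at zero. This suffices to make \eqref{eq:testcost} finite when \(d\le k-2\). When \(k=1\), the test input is constant and costs nothing. These observations prove the last two assertions.
\end{proof}

At order one, the comparison with \cite[Thm.~1]{KL} reads as follows.
\begin{corollary}
An exponentially forgetting system is NHP(1) for some gauges if and only if \(y\to0\) for every input with \(\int_t^{t+1}|\dot u|\dif s\to0\).
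\end{corollary}

\section{Examples: cascaded SISO filters}\label{sec:cascade}
Consider \(n\) buffered resistor-capacitor stages in series:
\begin{equation}\label{eq:rc}
\dot x_i=\phi_i(y_i),\qquad y_i=y_{i-1}-x_i,\qquad y_0=u,\qquad y=y_n.
\end{equation}
We assume that each \(\phi_i\) is \(C^2\), has \(\phi_i(0)=0\), and is \emph{strongly increasing}: \(m_i:=\inf\phi_i'>0\). No upper bound on the slope is required. This includes the linear and diode filters of \cite{KL}, but not their cubic filter or nonmonotone resistors. The outputs obey
\begin{equation}\label{eq:rcy}
\dot y_i=\dot y_{i-1}-\phi_i(y_i),
\end{equation}
so solutions exist for all \(t\ge0\) by \eqref{eq:lag}.

\begin{theorem}\label{thm:cascade}
The cascade \eqref{eq:rc} forgets exponentially. Let \(1\le k\le n\).
\begin{enumerate}
\item[(i)] Conditions (a)--(f) of Theorem~\ref{thm:forget} hold if and only if \(\phi_i\) is linear for every \(i\le k-2\). In particular, this characterizes order \(k\) in \(L^p\) for each \(p\in(1,\infty)\).
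\item[(ii)] If the cascade is NHP(\(k\)) for any gauges at all, then \(\phi_i\) is linear for every \(i\le k-3\).
\item[(iii)] Let \(n=k\ge3\). The cascade has order \(k\) in \(L^1\) if and only if \(\phi_i\) is linear for every \(i\le k-3\) and
\[
B:=\int_\R\big|(1/\phi_{k-2}')'(r)\big|\dif r<\infty.
\]
In that case the gain is at most \((1+2m_{k-2}B)/(m_1\cdots m_k)\), and \(y\to0\) whenever \(u^{(k)}\in L^1\).
\end{enumerate}
\end{theorem}

The proof occupies the next four subsections.

\subsection{Forgetting}
Let \(\mu=\frac12\min_im_i\) and \(D_i=\int_0^te^{\mu s}|\Delta\dot y_i|\dif s\). Apply \eqref{eq:lag} to \(\Delta y_i\), multiply by \(e^{\mu s}\), and use \(\mu|\Delta y_i|\le\frac12|\Delta\phi_i(y_i)|\). This gives
\[
e^{\mu t}|\Delta y_i(t)|+\frac12\int_0^te^{\mu s}|\Delta\phi_i(y_i)|\dif s\le|\Delta y_i(0)|+D_{i-1}.
\]
By \eqref{eq:rcy}, \(D_i\le3D_{i-1}+2|\Delta y_i(0)|\). Induction bounds each \(|\Delta y_i(t)|\), \(i\ge1\), by the right side of \eqref{eq:forget} for a suitable \(L\). The case \(i=0\) is \eqref{eq:du}, and \(x_i=y_{i-1}-y_i\). So the cascade forgets exponentially.

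\subsection{Proof of (i) and (ii)}
We test condition (a). A linear stage has a polynomial response to a polynomial input, of degree exactly one less if the input is nonconstant. By uniqueness, this is its response of polynomial growth.

Suppose that \(k\ge2\), that the first \(k-2\) stages are linear, and that \(\deg P<k\). Then \(y_{k-2}=at+b\). The remaining equations are solved by \(y_{k-1}=\phi_{k-1}^{-1}(a)\) and \(y_k=\dots=y_n=0\). Thus (a) holds. For \(k=1\), take \(y_1=\dots=y_n=0\).

Conversely, assume (a). Suppose inductively that the stages before stage \(i\) are linear, where \(i\le k-2\). Take \(P\) of degree \(i+1\) and consider the solution \(x_P\). Then \(\dot y_{i-1}=at+b\) with \(a\ne0\). Applying \eqref{eq:lagsup} to \(y_i(t+h)-y_i(t)\) gives \(|\dot y_i|\le|a|/m_i\). Whenever \(\dot y_l\) is bounded, \eqref{eq:lagsup} and \eqref{eq:rcy} show that \(y_{l+1}\) and \(\dot y_{l+1}\) are bounded. So \(y_{i+1},\dots,y_n\) are bounded on \(\R\).

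Now work backward from \(y_n=0\). If \(y_l\) is constant, then \(y_{l-1}\) is affine by \eqref{eq:rcy}, and it is constant if it is bounded. Hence \(y_{i+1}\) is constant and \(y_i=a_1t+b_1\). Equation \eqref{eq:rcy} becomes
\[
\phi_i(a_1t+b_1)=at+b-a_1\qquad(t\in\R).
\]
Since \(a\ne0\), we have \(a_1\ne0\), and \(\phi_i\) is linear. This proves (i). Part (ii) follows from (i) at order \(k-1\) and the last assertion of Theorem~\ref{thm:forget}.

\subsection{Proof of (iii): sufficiency}
For \(i\le k-3\), differentiate the linear equation \eqref{eq:rcy} \(k-i\) times. Then \eqref{eq:lagnorm} gives
\[
m_i\|y_i^{(k-i)}\|_{1,T}\le\|y_{i-1}^{(k-i+1)}\|_{1,T}+c.
\]
It therefore suffices to treat \(k=3\). Put
\[
q=\ddot y_0,\qquad z=\dot y_1,\qquad a=\phi_1'(y_1),\qquad b=1/\phi_1',\qquad \eta=q\,b(y_1)-z.
\]
Then \(\dot z=q-az=a\eta\) and \(\dot\eta=\frac{\mathrm d}{\mathrm dt}[q\,b(y_1)]-a\eta\). By \eqref{eq:lagnorm},
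\begin{equation}\label{eq:tv}
\|\ddot y_1\|_{1,T}\le|\eta(0)|+\frac{\|\dot q\|_{1,T}}{m_1}+\int_0^T|q|\,|b'(y_1)|\,|\dot y_1|\dif t.
\end{equation}

We bound the last integral by counting changes of direction. Let \(I\) be a connected component of \(\{t\in(0,T):q(t)\ne0\}\). The function \(z\exp(\int_0^ta)\) has derivative \(q\exp(\int_0^ta)\), so it is strictly monotone on \(I\). Thus \(z\) vanishes at most once on \(I\), and \(y_1\) has at most two monotone pieces there. Changing variables on each piece gives
\[
\int_I|b'(y_1)|\,|\dot y_1|\dif t\le2B.
\]
The function \(q\) vanishes at the left endpoint of \(I\), unless that endpoint is \(0\). Consequently
\[
\sum_I\sup_I|q|\le|q(0)|+\|\dot q\|_{1,T}.
\]
Substitution in \eqref{eq:tv} yields
\[
\|\ddot y_1\|_{1,T}\le(m_1^{-1}+2B)\|y_0^{(3)}\|_{1,T}+c.
\]
Next apply \eqref{eq:lagnorm} to \(\ddot y_2=\ddot y_1-\phi_2'(y_2)\dot y_2\) and to \(\dot y_3=\dot y_2-\phi_3(y_3)\):
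\[
m_2\|\dot y_2\|_{1,T}\le\|\ddot y_1\|_{1,T}+c,\qquad
m_3\|y_3\|_{1,T}\le\|\phi_3(y_3)\|_{1,T}\le\|\dot y_2\|_{1,T}+c.
\]
This proves the gain bound. It also gives \(\|\dot y_3\|_{1,T}\le2\|\dot y_2\|_{1,T}+c\). So the cascade is ANHP(\(k\)) with linear gauges, and Theorem~\ref{thm:general}(a) gives convergence.

\subsection{Proof of (iii): necessity}
Suppose that the cascade has order \(k\) in \(L^1\) with gain \(\gamma\). By (ii), the first \(k-3\) stages are linear. Let \(Q(s)=\prod_{i\le k-3}(s+m_i)\). Relabel the last three stages \(1,2,3\), and call their input \(y_0\). Put \(\psi=\phi_1^{-1}\) and \(\lambda_i=\phi_i'(0)\).

Fix a smooth \(1\)-periodic function \(v\), and let \(\dot y_0(t)=v(\epsilon t)\). Solving the linear stages backward produces an input \(u\) with
\[
u^{(k)}=Q(\tfrac{\mathrm d}{\mathrm dt})y_0^{(3)}=\epsilon^2\big(Q(0)v''(\epsilon t)+O(\epsilon)\big).
\]
Here the constants in \(O(\cdot)\) may depend on \(v\). We can take \(y_1,y_2,y_3\) periodic with period \(1/\epsilon\), since the period map of each scalar equation \eqref{eq:rcy} is a contraction. Set \(Y_i(\tau)=\epsilon^{1-i}y_i(\tau/\epsilon)\), and let \(\|\cdot\|_1\) be the \(L^1\) norm over one period in \(\tau\). Letting \(T\to\infty\) in the gain inequality removes the constant \(c\) and gives
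\begin{equation}\label{eq:Y3}
\|Y_3\|_1\le\gamma Q(0)\|v''\|_1+O(\epsilon).
\end{equation}

By \eqref{eq:lagsup}, applied to \(\ddot y_1=\epsilon v'-\phi_1'(y_1)\dot y_1\), we have \(\dot y_1=O(\epsilon)\) uniformly. Then \eqref{eq:lagsup} and \eqref{eq:rcy} show in turn that \(y_2\), \(\dot y_2\) and \(y_3\) are \(O(\epsilon)\). Hence \(Y_1\to\psi\circ v\) uniformly as \(\epsilon\to0\), and \(Y_2\) stays bounded. The last two stages read
\[
Y_1'=\epsilon Y_2'+\lambda_2Y_2+O(\epsilon),\qquad
Y_2'=\epsilon Y_3'+\epsilon^{-2}\phi_3(\epsilon^2Y_3).
\]
The first equation gives \(\lambda_2Y_2\to(\psi\circ v)'\) as distributions. In the second, \(\epsilon Y_3'\to0\) as distributions by \eqref{eq:Y3}. The last term is at most \(2\lambda_3|Y_3|\) in modulus for small \(\epsilon\), because \(\epsilon^2Y_3\to0\) uniformly. Testing against smooth periodic functions bounded by one, we obtain
\[
\|(\psi\circ v)''\|_1\le\Gamma\|v''\|_1,\qquad\Gamma=2\lambda_2\lambda_3\gamma Q(0).
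\]
The constant \(\Gamma\) does not depend on \(v\). Take \(v=R\theta\), and keep only the interval \([-1/4,1/4]\) on the left:
\[
R\int_{-R/4}^{R/4}|\psi''(r)|\dif r\le\Gamma R\|\theta''\|_1.
\]
Letting \(R\to\infty\) shows that \(\psi'=(1/\phi_1')\circ\psi\) has finite total variation. Since \(\psi\) is an increasing bijection of \(\R\), that variation equals \(B\). This completes the proof of Theorem~\ref{thm:cascade}. \qed

\subsection{The diode-capacitor cascade}
\begin{corollary}
Let every stage have \(\phi_i=\lambda\sinh\), with \(\lambda>0\).
\begin{enumerate}
\item Two stages have order two in every \(L^p\), \(1\le p<\infty\), with gain at most \(\lambda^{-2}\).
\item Three stages have order three in \(L^1\), with gain at most \(5\lambda^{-3}\).
\item For every \(n\ge3\) and \(p\in(1,\infty)\), some input with \(u^{(3)}\in L^p\) is not rejected.
\item For every \(n\ge4\), the cascade fails to be NHP(4) for all gauges.
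\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, apply \eqref{eq:lagnorm} to \(\dot y_1\) and then to \(y_2\). The others follow from Theorem~\ref{thm:cascade}, with \(m_i=\lambda\) and \(B=2/\lambda\).
\end{proof}

\begin{remark}
The resistor \(\phi(r)=2r+\sin r\) has slope in \([1,3]\), but \(B=\infty\). A three-stage cascade that begins with it has order three in no \(L^p\), \(1\le p<\infty\). Two-sided slope bounds therefore do not replace bounded variation.
\end{remark}

\section{Application to robust control}\label{sec:control}
We now take a disturbance \(d\) as the input. First consider an integrator under nonlinear proportional and \(k\)-fold integral control:
\[
\dot y=d-G(y)-\xi_1,\qquad\dot\xi_i=\xi_{i+1}+f_i(y)\quad(1\le i\le k),\qquad\xi_{k+1}=0,
\]
where \(G(0)=f_i(0)=0\). For \(k=1\) this is the PI structure of \cite{KL}. If \(d=P\) has degree less than \(k\), then \(y=0\), \(\xi_i=P^{(i-1)}\) is a solution. So whenever this loop forgets exponentially, all the conclusions of Theorem~\ref{thm:forget} hold at order \(k\).

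A nonlinearity in the actuator has a different effect. Let \(\phi\) be strongly increasing and \(C^2\), with \(\phi(0)=0\), and consider an arbitrary linear controller:
\begin{equation}\label{eq:loop}
\dot y=\phi(v)+d,\qquad\dot\xi=A\xi+Ky,\qquad v=H\xi+Jy,\qquad\xi\in\R^\nu.
\end{equation}
This loop forgets exponentially if, for example, the controller stabilizes the plant with \(\phi(v)=v\) and \(\sup|\phi'-1|\) is small enough.

\begin{proposition}
Suppose that \eqref{eq:loop} forgets exponentially and that \(\phi\) is not linear. Then for every \(p\in(1,\infty)\), some disturbance with \(\ddot d\in L^p\) is not rejected. Moreover, the loop is not NHP(3) for any gauges.
\end{proposition}
\begin{proof}
If either claim fails, Theorem~\ref{thm:forget} gives \(y_P\equiv0\) for \(P(t)=-at\) and every \(a\). With \(\psi=\phi^{-1}\), this means that \(\psi(at)=He^{At}\xi_a\) for some vector \(\xi_a\). In particular, \(\psi\) is smooth. Let \(\sum_jc_js^j\) be the characteristic polynomial of \(A\). By the Cayley--Hamilton theorem, \(\sum_jc_ja^j\psi^{(j)}(r)=0\) for all \(r\) and all \(a\ne0\). The coefficient of \(a^\nu\) gives \(\psi^{(\nu)}=0\). Thus \(\psi\) is a globally Lipschitz polynomial vanishing at zero. It is therefore linear, a contradiction.
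\end{proof}

\section{Discussion: compositionality on bounded inputs}
The test inputs that obstruct higher order have unbounded amplitude. Bounding the amplitude restores the addition of orders, even for filters with many states.

\begin{theorem}\label{thm:bounded}
Connect \(k\) NHP(1) systems in series. Suppose that in each one, \(f,g\) are smooth, each of their derivatives of positive order is bounded, and \(\xi^\top\partial_xf\,\xi\le-m|\xi|^2\) for some \(m>0\). Let \(1\le p<\infty\). Then there is a constant \(C\) such that
\begin{equation}\label{eq:weighted}
\|y\|_{p,T}\le C\sum_{j=1}^k\|u^{(j)}\|_{kp/j,T}^{k/j}+c.
\end{equation}
For inputs with \(|u|\le R\), where \(R\ge1\),
\begin{equation}\label{eq:R}
\|y\|_{p,T}\le CR^{k-1}\|u^{(k)}\|_{p,T}+c_R,
\end{equation}
where \(c_R\) depends on \(R\) and the initial data. For every \(k\) and \(p\), the exponent \(k-1\) cannot be lowered within this class.
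\end{theorem}
\begin{proof}
\emph{Error coordinates.} Consider one stage, with input \(w\). Since \(-f(\cdot,w)\) is Lipschitz and strongly monotone, it has a unique zero \(\pi(w)\). Implicit differentiation and \(|(\partial_xf)^{-1}|\le1/m\) show that each derivative of \(\pi\) of positive order is bounded. Applying NHP(1) at an equilibrium gives \(g(\pi(w),w)=0\). With \(e=x-\pi(w)\), the stage becomes
\[
\dot e=F(e,w)-\tfrac{\mathrm d}{\mathrm dt}\pi(w),\qquad\text{output }G(e,w),\qquad F(0,w)=0,\quad G(0,w)=0.
\]
The derivatives of \(F,G\) of positive order are bounded. Hence, for every \(l\ge0\),
\begin{equation}\label{eq:vanish}
|\partial_w^lF(e,w)|+|\partial_w^lG(e,w)|\le C_l|e|.
\end{equation}

\emph{Weights.} Let \(N=\sum_{j=1}^k\|u^{(j)}\|_{kp/j,T}^{1/j}\). For an integer \(1\le r\le k\), say that a signal \(h\) has \emph{weight} \(r\) if
\[
\|h\|_{kp/r,T}\le C(N+c)^r,
\]
with \(C\) independent of the trajectory and of \(T\). All weights below are understood to lie between \(1\) and \(k\). By H\"older's inequality, weights add under products. Let \(y_0=u\), and let \(y_i\) be the output of stage \(i\). We claim that
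\begin{equation}\label{eq:claim}
y_i^{(j)}\text{ has every weight }r\text{ with }j\le r\le j+i.
\end{equation}
For \(i=0\) this is the definition of \(N\). Assume it for \(w=y_{i-1}\). We first show, by induction on \(j=0,\dots,k-1\), that
\begin{equation}\label{eq:claime}
e^{(j)}\text{ and }e^{(j+1)}\text{ have every weight }r\text{ with }j+1\le r\le j+i.
\end{equation}

Differentiating \(j\) times gives \(e^{(j+1)}=A_j(t)e^{(j)}+\rho_j\). Here \(A_j=\partial_eF\) for \(j\ge1\), and \(A_0=\int_0^1\partial_eF(se,w)\dif s\). Each \(A_j\) is bounded and has symmetric part at most \(-mI\). By the chain rule and \eqref{eq:vanish}, \(|\rho_j|\) is bounded by a constant times a finite sum of terms of two kinds:
\begin{enumerate}
\item products of positive-order derivatives of \(w\), of total order \(j+1\);
\item products of \(|e^{(a)}|\), where \(0\le a<j\), with positive-order derivatives of \(e\) or \(w\) of total order \(j-a\). Only derivatives of \(e\) of order less than \(j\) occur.
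\end{enumerate}
In the first kind, give one factor \(w^{(b)}\) the weight \(b+r-j-1\), which lies in \([b,b+i-1]\). In the second, give \(e^{(a)}\) the weight \(a+r-j\), which lies in \([a+1,a+i]\). Give every other factor its order as its weight. The induction hypotheses permit these choices, so \(\rho_j\) has weight \(r\). Since \(\frac{\mathrm d}{\mathrm dt}|e^{(j)}|\le|\rho_j|-m|e^{(j)}|\), Young's convolution inequality gives \(e^{(j)}\) weight \(r\). The differential equation then gives \(e^{(j+1)}\) weight \(r\). This proves \eqref{eq:claime}.

By \eqref{eq:vanish}, the \(j\)th time derivative of \(G(e,w)\) is bounded by products of the second kind, now with \(a=j\) allowed. It thus has every weight from \(j+1\) to \(j+i\). For \(j\ge1\), it is also bounded by products of positive-order derivatives of total order \(j\), and so has weight \(j\). This proves \eqref{eq:claim}. The case \(i=r=k\), \(j=0\) gives \eqref{eq:weighted}.

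\emph{Bounded inputs.} The Gagliardo--Nirenberg inequality on an interval \cite{Nirenberg}, rescaled to \([0,T]\), states that for \(1\le j<k\) and \(|u|\le R\),
\[
\|u^{(j)}\|_{kp/j,T}\le C\big(R^{1-j/k}\|u^{(k)}\|_{p,T}^{j/k}+T^{j/(kp)-j}R\big),
\]
with \(C\) independent of \(T\). For \(T\ge1\), substitution in \eqref{eq:weighted} gives \eqref{eq:R}. For \(T<1\), it suffices to note that \(|y|\) is bounded in terms of \(R\) and \(x(0)\).

\emph{Optimality.} Take the first stage \(\dot x=u-x\), \(y_1=\sin u-\sin x\). It is NHP(1) by \eqref{eq:lagnorm}, since \(|y_1|\le|u-x|\). Follow it by \(k-1\) stages \eqref{eq:rc} with \(\phi_i(r)=r\). Start at zero and apply \(u(t)=R\theta(t/R)\). Then \(u-x\) and the later states are bounded independently of \(R\).

During half of each period, \(u\) is a ramp of slope one. On each such ramp \(u-x\) approaches \(1\) exponentially. So \(y\) approaches a sinusoid of frequency one and amplitude \(2^{(3-k)/2}\sin\frac12\), at a rate independent of \(R\). For large \(R\), the long-run mean of \(|y|^p\) is therefore bounded below by a positive constant. Since \(|u^{(k)}|=O(R^{1-k})\), any gain valid for \(|u|\le R\) is at least a constant times \(R^{k-1}\).
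\end{proof}

\section{Conclusion}
For arbitrary systems, the convex envelopes of the supply costs govern which inputs the two inequalities of \cite{KL} force a system to reject. Under exponential forgetting, one \(L^p\) inequality with \(1<p<\infty\) suffices, and it is equivalent to exact annihilation of polynomials. In cascades of strongly increasing resistor-capacitor stages, full order allows two nonlinear stages in such an \(L^p\) and three in \(L^1\), always at the output end. No choice of gauges allows a fourth. Our classification does not cover resistors whose slope can vanish, such as the cubic one.

\end{document}
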